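# Using Generalization Bounds to Certify Neural Network Decisions: Sharp Rates for Smooth Objectives

Claude

*Autonomous unpublished manuscript*

A decision maker fits a neural network to an unknown expected cost and then minimizes the network. Chen, Lagzi and Milner bound the resulting regret by order $\delta^{1/(2d+4)}$, where $\delta$ is the mean squared generalization error and $d$ is the total dimension of the covariate and the decision. We determine how far this bound can be improved. We assume a fixed $d\ge2$, a fixed Lipschitz bound on the network and the objective, and sufficient exploration. The objective has $s\ge2$ bounded derivatives and grows quadratically from an interior optimum.

For Swish, sigmoid and similar activations, two or more hidden layers of width at least $2d$ give worst-case regret of order $\delta^{1/(d+2)}$. Our main result concerns one hidden layer of any width $H$ above a constant. We find its worst-case regret jointly in $\delta$ and $H$, up to a constant factor. The order is $\min\{(H\delta)^{1/3},\delta^{1/(d+2)}\}$ when $s\ge d$, and there are up to four regimes for smaller $s$. The upper bounds hold for every continuous activation and place no bound on individual weights.

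*Key words:* neural networks; data-driven optimization; generalization bound; regret lower bound; ridge functions

## 1. Introduction

Suppose that a firm sees a covariate $x_0$ and must solve

$$\min_{z} f_*(x_0,z),\qquad f_*(x,z)=\mathbb E[Y\mid X=x,\,Z=z], \tag{1}$$

where $Y$ is a random cost and $f_*$ is unknown. Chen et al. (2023) propose Data-driven Optimization with Neural Networks (DONN), which fits a network $\hat f$ to past records of $(X,Z,Y)$ and minimizes $\hat f(x_0,\cdot)$. Their Proposition 3 converts a mean squared error $\delta$ into a regret bound of order $\delta^{1/(2d+4)}$, where $d$ is the dimension of $(x,z)$.

Their proof uses no property of the network other than Lipschitz continuity. Their experiments, however, use very small networks. We ask whether the architecture improves the conversion from prediction error to regret. The answer depends on how cheaply a network can create a false minimum. Three informal examples describe the possibilities.

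**Example 1 (A dip).** A small network with two hidden layers can subtract a dip of depth $h$ and radius $h$ from a quadratic objective. This can cause regret of order $h$, while the mean squared error is only of order $h^{d+2}$.

**Example 2 (Crossing trenches).** With one hidden layer, each node is constant along hyperplanes, so it digs a trench across the whole domain. About $H$ trenches of width $h$ and depth $h/H$ can cross to form a dip of depth $h$. Away from the crossing, they add a mean squared error of order $h^3/H$.

**Example 3 (Trenches shared with the objective).** If the directions of the trenches are evenly spread, they nearly cancel away from the crossing. What remains can be faint enough to be part of a smooth, strongly convex objective. The network is then correct about the trenches, and its error comes essentially from the dip.

We prove that, under the assumptions of Section 3, these three mechanisms determine the order of the worst-case regret. The contributions are threefold.

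First, we prove a regret bound for one hidden layer that depends on $\delta$, the width $H$ and the smoothness $s$ of the objective. It allows any continuous activation. The objective need not be a network.

Second, we show that this bound cannot be improved for Swish, sigmoid and similar activations. The lower bound matches it up to a constant factor, simultaneously for all $\delta\le1$ and all widths above a constant. This is the main result, and its main step is the construction behind Example 3.

Third, we compare architectures for these activations. With two or more hidden layers of width at least $2d$, the regret exponent of Chen et al. can be doubled, and no more. With one hidden layer of fixed, sufficiently large width, the exponent is $1/3$ whenever $s\ge(d+6)/4$. We also find the width at which this advantage disappears.

## 2. Related Work

Three lines of research bear on this study. The first concerns decisions and uniform accuracy obtained from regression. Hong et al. (2026) bound the regret of kernel-based and generative methods when the cost function is known. Imaizumi (2023), Schmidt-Hieber and Zamolodtchikov (2024) and Peng (2026) prove uniform convergence for particular network estimators, using adversarial training or the optimality of a regularized least squares fit. Like Chen et al. (2023), we assume nothing about training beyond the error bound and the Lipschitz bound. The best general conversion we know in that setting has exponent $1/(d+2)$. It is the classical interpolation between an $L^2$ bound and a Lipschitz bound, and it is implicit in their Lemma 1. We do not claim it, or the bump that makes it tight, as new.

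The second line studies sums of ridge functions, that is, functions of the form $g(a\cdot w)$. Chui et al. (1994) show that one hidden layer cannot give localized approximation, whereas two can. Logan and Shepp (1975) and Petrushev (1998) expand ridge sums in orthogonal polynomials on the ball. Oskolkov (1997) and Konovalov et al. (2008) bound how well ridge sums approximate radial functions. Eldan and Shamir (2016) and Zhu and Ren (2027) prove depth separations in high dimension without restricting the weights. These works identify targets that a shallow network cannot fit. We study how wrong it can be at one point when it does fit a smooth target in mean square, and how far that error moves the minimizer. We know of no earlier sharp answer to this question.

The third line supplies two techniques. Borwein and Erdélyi (2006) bound point values in finite-dimensional translation-invariant spaces by $L^2$ norms. Our Lemma 1 combines this idea with the expansion of Logan and Shepp. Beck (1984) and Bourgain and Lindenstrauss (1988) use stratified random points on the sphere, obtaining uniform estimates with a logarithmic factor. Our Lemma 2 uses the same sampling. It avoids the logarithm by charging the rare large fluctuations to the mean squared error.

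## 3. The Framework

Write $w=(x,z)\in\Omega=[-1,1]^d$, where $d=d_X+d_Z\ge2$ and $d_Z\ge1$. Let $\mu$ be the law of $(X,Z)$ on $\Omega$, and let $\mathscr Z=[-1,1]^{d_Z}$. We write $|\cdot|$ for the Euclidean norm and $B(w,r)$ for a Euclidean ball.

The fitted network $\hat f$ is fully connected and feedforward. It has $L$ hidden layers of width $H$, a continuous activation $\sigma$ and an affine output. When $L=1$, it is a *ridge sum with $H$ terms*:

$$g(w)=\sum_{j=1}^H g_j(a_j\cdot w),\qquad |a_j|=1,\quad g_j\in C(\mathbb R). \tag{2}$$

Let $\hat z$ be any global minimizer of $\hat f(x_0,\cdot)$ over $\mathscr Z$, and let $z^*$ solve (1) over $\mathscr Z$. Put $\hat w=(x_0,\hat z)$ and $w^*=(x_0,z^*)$. The regret is $R=f_*(\hat w)-f_*(w^*)$.

The first two assumptions describe what is known about the fit.

**Assumption 1 (Generalization bound).** $\int(\hat f-f_*)^2\,d\mu\le\delta$, where $0<\delta\le1$.

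**Assumption 2 (Lipschitz continuity).** Both $f_*$ and $\hat f$ are $K$-Lipschitz on $\Omega$.

The next two make the optimum identifiable.

**Assumption 3 (Exploration).** We have $B(w^*,r)\subset\Omega$ for some $r>0$, and $\mu$ has density at least $c_1>0$ on this ball. For some positive function $\nu$, we have $\mu(B((x_0,z),b))\ge\nu(b)$ for all $z\in\mathscr Z$ and $b>0$.

**Assumption 4 (Quadratic growth).** For some $c_2>0$ and all $z\in\mathscr Z$, we have $f_*(x_0,z)\ge f_*(w^*)+c_2|z-z^*|^2$.

The last assumption has no counterpart in Chen et al. (2023). It holds for every $s$ in their logit and linear pricing models.

**Assumption 5 (Smoothness).** For an integer $s\ge2$, the objective is $C^s$ on $B(w^*,r)$, and its partial derivatives of order $s$ are bounded there by $K_s$.

**Remark 1.** Assumptions 3 and 4 replace Assumptions 4–7 of Chen et al. Their Assumption 6 requires an optimality gap greater than $2r$ times a Lipschitz constant at distance $r$ from the optimum. Lipschitz continuity rules this out, so we do not impose it. □

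## 4. From the Generalization Bound to Regret

Define a length and a depth by

$$\ell=\big(\delta H^{-d/(d-1)}\big)^{1/(2s+d)},\qquad \Lambda=(\delta/\ell^d)^{1/2}=\delta^{\frac{s}{2s+d}}H^{\frac{d^2}{2(d-1)(2s+d)}}.$$

These will be the radius and depth of the dip in Example 3. Such a dip can move the minimizer of a quadratic by about $\min\{\sqrt\Lambda,\Lambda/\ell\}$. Set

$$\omega(\delta,H)=\min\Big\{\delta^{1/(d+2)},\ \max\big\{(H\delta)^{1/3},\ \min\{\Lambda,(\Lambda/\ell)^2\}\big\}\Big\}. \tag{3}$$

We show that $\omega$ is the order of the worst-case regret for one hidden layer. All proofs are in the E-Companion.

The upper bound rests on a local inequality. For a kernel $\chi$, write $\chi_h=h^{-d}\chi(\cdot/h)$.

**Lemma 1.** *Let $\chi\in C_c^\infty(B(0,1))$. There is $C=C(d,\chi)$ such that every ridge sum $g$ with $H$ terms satisfies, for all $w$ and $0<h\le\rho$,*

$$|\chi_h*g(w)|^2\le C\,\frac{H\rho}{h}\,\rho^{-d}\int_{B(w,3\rho)}g^2 .$$

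For a general function, the factor $H\rho/h$ would be $(\rho/h)^d$.

**Proposition 1 (Upper bounds).** *Let Assumptions 1–4 hold.*

*(a) For every architecture, $R\le C\delta^{1/(d+2)}$.*

*(b) If $L=1$ and Assumption 5 holds, then $R\le C\,\omega(\delta,H)$.*

*The constant $C$ depends only on $d,s,K,K_s,r,c_1,c_2$ and $\nu$. The same bounds hold for $|\hat z-z^*|^2$.*

Lemma 1 does not apply to $\hat f-f_*$, because $f_*$ is not a ridge sum. We instead split $\hat f$ into scales. At scale $h$ the objective contributes only $O(h^s)$. We then choose a separate window $\rho$ for each scale, balancing this contribution against $\delta$.

We turn to lower bounds.

**Definition 1.** An activation is *admissible* if it is $C^\infty$ and $\sigma''$ is a nonzero Schwartz function. Swish, sigmoid, tanh, softplus and GELU are admissible. A pair $(f_*,\hat f)$ is a *standard instance* if Assumptions 1–5 hold with $\mu$ uniform on $\Omega$, $x_0=0$, $K=\sqrt d+1$, $K_s=2$, $r=1/2$ and $c_2=1/4$.

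For admissible $\sigma$, let $t_0$ maximize $|\sigma^{(d+2)}|$ and put

$$\psi(t)=\sigma^{(d+2)}(t_0+t)\big/\sigma^{(d+2)}(t_0).$$

This is the cross-section of a trench. It is the $d$-th derivative of a Schwartz function, and $\psi(0)=1=\max|\psi|$.

**Lemma 2.** *There are $J_0,A,C>0$, depending only on $d,s,\sigma$, with the following property. For every integer $J\ge J_0$ and every $T\ge1$, there are unit vectors $a_1,\dots,a_J$ such that $G(y)=J^{-1}\sum_j\psi(a_j\cdot y)$ satisfies:*

*(i) $G(0)=1$, $|G|\le1$, $|\nabla G|\le C$, and $|G(y)|\le1/4$ for $|y|\ge A$.*

*(ii) $\int_{|y|\le T}G^2\le C(1+T^{d-1}/J)$.*

*(iii) There is a smooth $U$ with $\int_{\mathbb R^d}(G-U)^2\le C$ whose partial derivatives of orders $0,\dots,s$ are bounded by $CJ^{-d/(2(d-1))}$.*

Part (ii) measures the cost of the trenches in Example 2. Part (iii) provides the faint function $U$ that the objective absorbs in Example 3.

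**Proposition 2 (Lower bound for one hidden layer).** *Fix $d\ge2$, $s\ge2$ and an admissible $\sigma$. There are $H_0$ and $c>0$, depending only on $d,s,\sigma$, such that the following holds. For every $H\ge H_0$ and $\delta\in(0,1]$, there is a standard instance with one hidden layer of width $H$ in which every choice of $\hat z$ satisfies*

$$R\ge\tfrac14|\hat z-z^*|^2\ge c\,\omega(\delta,H).$$

*The objective in this instance is strongly convex in $z$.*

Propositions 1(b) and 2 together determine the worst-case regret over standard instances. A second hidden layer removes the gain.

**Proposition 3 (Lower bound for deeper networks).** *Fix $d\ge2$ and an admissible $\sigma$. There is $c=c(d,\sigma)>0$ such that, for all $L\ge2$, $H\ge2d$ and $\delta\in(0,1]$, some standard instance with $f_*=|z|^2/2$ has $R\ge c\,\delta^{1/(d+2)}$ for every choice of $\hat z$.*

For these architectures, the exponent $1/(2d+4)$ of Chen et al. is therefore optimal for $|\hat z-z^*|$, and it is half the optimal exponent for regret. When $d\le3$, this covers their Swish network with three layers of seven nodes.

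## 5. The Choice of Depth and Width

Formula (3) has the following consequences.

**Corollary 1.** *In the setting of Proposition 2:*

*(a) If $s\ge d$, then $\omega(\delta,H)=\min\{(H\delta)^{1/3},\delta^{1/(d+2)}\}$.*

*(b) We have $\omega(\delta,H)=\delta^{1/(d+2)}$ if and only if $H\ge\delta^{-\gamma_c}$, where*

$$\gamma_c=\frac{d-1}{d+2}\min\Big\{1,\frac{2s-2}{d}\Big\}.$$

*(c) For fixed $H\ge H_0$, the worst-case regret over standard instances has order $\delta^{\min\{1/3,\,(2s-2)/(2s+d)\}}$. Every rule that computes a decision from $\hat f$ and $\delta$ has worst-case regret at least $c\,\delta^{(2s-2)/(2s+d)}$. Hence, if $s\le(d+6)/4$, minimizing the network is rate-optimal among these rules.*

The lower bound for arbitrary rules in (c) is the usual two-point argument. Its exponent is familiar from mode estimation (Tsybakov 1990).

**Example 4 (Four regimes).** Take $d=10$, $s=5$ and $H\ge H_0$ of order $\delta^{-\gamma}$. The worst-case regret for one hidden layer is a power of $\delta$ with the following exponent.

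| Width exponent | Regret exponent | Active term in (3) |
|---|---|---|
| $0\le\gamma\le1/5$ | $1/3-\gamma/3$ | $(H\delta)^{1/3}$ |
| $1/5\le\gamma\le27/70$ | $2/5-2\gamma/3$ | $(\Lambda/\ell)^2$ |
| $27/70\le\gamma\le3/5$ | $1/4-5\gamma/18$ | $\Lambda$ |
| $\gamma\ge3/5$ | $1/12$ | $\delta^{1/(d+2)}$ |

Two hidden layers of width 20 already have exponent $1/12$. The bound of Chen et al. has exponent $1/24$.

## 6. Practical Considerations and Concluding Remarks

Two networks with the same test error and Lipschitz bound can carry very different guarantees once they are optimized. For a smooth objective and a small error, a single hidden layer of moderate width certifies more than a deeper network does. A deeper network may of course reach a smaller error, and (3) quantifies the tradeoff.

The results have three limits. First, the lower bounds describe what can be deduced from the assumptions. They do not say that a particular training algorithm returns the networks we construct. Second, the constants depend on $d$. Third, the upper bounds cover ReLU networks and deep networks of width below $2d$, but we do not claim that they are sharp in those cases.

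---

# E-Companion

Constants $C$ and $c$ may change from line to line. They never depend on $\delta,H,J,T,h,\rho$ or the directions $a_j$, except where $H$ is declared fixed.

## EC.1. Auxiliary Results

We use two published results.

**Fact 1 (Leopardi 2009).** For $d\ge2$ and every $J\ge1$, the unit sphere of $\mathbb R^d$ can be partitioned into $J$ cells of equal surface measure and diameter at most $C_dJ^{-1/(d-1)}$.

**Fact 2 (Pinelis 1994, Theorem 3.4).** Let $\xi_1,\dots,\xi_J$ be independent mean-zero random vectors in a separable Hilbert space. Suppose that $\|\xi_j\|\le b$ and $\sum_j\mathbb E\|\xi_j\|^2\le V$. Then, for $t>0$,

$$\mathbb P\Big(\Big\|\sum_j\xi_j\Big\|\ge tb\Big)\le2\Big(\frac{eV}{tb^2}\Big)^{t}.$$

The next lemma shows that a dip can always be placed so that it moves the minimizer.

**Lemma EC.1.** *Let $G:\mathbb R^d\to[-1,1]$ be continuous, with $G(0)=1$ and $G(y)\le1/4$ for $|y|\ge A$. For $\varepsilon,h>0$, put*

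$$\tau=\min\Big\{\frac{\varepsilon}{4Ah},\frac{\sqrt\varepsilon}{2}\Big\}. \tag{EC.1}$$

*There is $v\in\mathbb R^{d_Z}$ with $|v|\le Ah+\tau$ such that every minimizer over $\mathbb R^{d_Z}$ of*

$$F_v(z)=|z|^2/2-\varepsilon G\big(0,(z-v)/h\big)$$

*satisfies $\tau<|z|\le2\sqrt\varepsilon$.*

*Proof.* Minimizers exist, and $F_v(z)\le F_v(0)$ implies $|z|\le2\sqrt\varepsilon$. Let $m(v)=\min F_v$, and fix $v_1$ with $|v_1|=Ah+\tau$. Suppose that for every $v$ on the segment $[0,v_1]$, some minimizer $z_v$ has $|z_v|\le\tau$.

We have $m(0)=-\varepsilon$. Since $|z_{v_1}-v_1|\ge Ah$, we also have $m(v_1)\ge-\varepsilon/4$. Evaluating $F_{v'}$ at $z_v+v'-v$ gives

$$m(v')\le m(v)+\tau|v'-v|+|v'-v|^2/2.$$

Sum this inequality over a partition of the segment and let the mesh tend to zero. We obtain $3\varepsilon/4\le\tau(Ah+\tau)\le\varepsilon/2$, a contradiction. □

## EC.2. Proofs

### Proof of Lemma 1

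By translation and dilation, take $w=0$ and $\rho=1/2$. Let $B=B(0,1)$ and $B'=B(0,1/2)$. Let $\mathcal V$ be the space of all ridge sums (2) with the same directions as $g$. It is invariant under translations.

Put $M(w)=I-ww^\top$ and $\mathcal Dp=-\operatorname{div}(M\nabla p)$. Since $M(w)w=0$ on the unit sphere, polynomials $p,\tilde p$ satisfy

$$\int_B\tilde p\,\mathcal Dp=\int_B\nabla\tilde p\cdot M\nabla p. \tag{EC.2}$$

In particular, $\mathcal D$ is symmetric. On a function of $t=a\cdot w$ with $|a|=1$, it acts as $-(1-t^2)\partial_t^2+(d+1)t\,\partial_t$. This operator is triangular on monomials, with distinct diagonal entries $n(n+d)$. It therefore has an eigenpolynomial $P_n$ of each degree $n$.

The spaces $\mathcal V_n=\operatorname{span}\{P_n(a_j\cdot w):j\le H\}$ are thus mutually orthogonal in $L^2(B)$, and each has dimension at most $H$. Their sum is dense in $\mathcal V$ by the Weierstrass theorem. Let $\mathcal B$ be the union of orthonormal bases of these spaces.

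Take $p\in\mathcal B\cap\mathcal V_n$. Young's inequality gives $\|\chi_h*p\|_{L^2(B')}\le C$. Since $0\preceq M\preceq I$ on $B$, (EC.2) gives $\|M\nabla p\|_{L^2(B)}^2\le n(n+d)$. For $n\ge1$, write $p=\mathcal Dp/(n(n+d))$ and move the divergence onto $\chi_h$. This gives $\|\chi_h*p\|_{L^2(B')}\le C/(nh)$. Hence

$$\int_{B'}\sum_{p\in\mathcal B}|\chi_h*p|^2\le CH\Big(1+\sum_{n\ge1}\min\{1,(nh)^{-2}\}\Big)\le\frac{CH}{h}.$$

So some $u\in B'$ satisfies $\sum_p|\chi_h*p(u)|^2\le CH/h$. Expand $\tilde g=g(\cdot-u)\in\mathcal V$ in the basis $\mathcal B$. By Cauchy–Schwarz,

$$|\chi_h*g(0)|^2=|\chi_h*\tilde g(u)|^2\le\frac{CH}{h}\int_B\tilde g^2\le\frac{CH}{h}\int_{B(0,3/2)}g^2.\qquad\square$$

### Proof of Proposition 1

Let $E=\hat f-f_*$ and $D=|\hat z-z^*|$. Assumption 4 and $\hat f(\hat w)\le\hat f(w^*)$ give

$$c_2D^2\le R\le E(w^*)-E(\hat w). \tag{EC.3}$$

**Step 1: Localization and part (a).** Since $E$ is $2K$-Lipschitz, every $w=(x_0,z)$ satisfies

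$$|E(w)|\le\big(\delta/\mu(B(w,b))\big)^{1/2}+2Kb. \tag{EC.4}$$

Choose $b$ small and then $\delta_0$ small. By (EC.3) and Assumption 3, we get $D\le r/2$ whenever $\delta\le\delta_0$. For $\delta>\delta_0$, both claims follow by enlarging $C$, because $R\le2K\sqrt d$ and $\omega\ge\delta$.

So assume $D\le r/2$. Apply (EC.4) at $w^*$ and $\hat w$ with $b=(r/2)\delta^{1/(d+2)}$. Both balls have mass at least $cb^d$, which proves (a).

**Step 2: Decomposition into scales.** Choose $\varphi\in C_c^\infty(B(0,1/2))$ with integral one and with vanishing moments of orders $1,\dots,s-1$. Put

$$\Phi=\varphi*\varphi,\qquad\eta=\varphi+\varphi_2,\qquad\zeta=\varphi-\varphi_2.$$

Then $\eta_h*\zeta_h=\Phi_h-\Phi_{2h}$, and $\zeta$ annihilates polynomials of degree below $s$.

Let $\rho_0=r/10$ and $h_j=2^{-j}\rho_0\ell$. Write $E_h=\eta_h*\zeta_h*E$. On the segment $I=[w^*,\hat w]$, the telescoping sum gives

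$$E=\Phi_{h_0}*E+\sum_{j\ge1}E_{h_j}.$$

By Cauchy–Schwarz, the first term is at most $C\Lambda$ in absolute value on $I$, and its gradient is at most $C\Lambda/\ell$.

**Step 3: One scale.** For $h\le h_0$, let $\Delta(h)=\sup_I(|E_h|+h|\nabla E_h|)$. Since $\int\zeta=0$ and $E$ is Lipschitz, $\Delta(h)\le Ch$.

Let $w\in I$ and $h\le\rho\le\rho_0$, so that $B(w,4\rho)\subset B(w^*,r)$. The function $g=\zeta_h*\hat f$ is a ridge sum with $H$ terms. On $B(w,3\rho)$ it equals $\zeta_h*E+\zeta_h*f_*$, and Taylor's theorem gives $|\zeta_h*f_*|\le Ch^s$ there. Therefore

$$\int_{B(w,3\rho)}g^2\le C(\delta+\rho^dh^{2s}).$$

Apply Lemma 1 to $g$, with $\chi=\eta$ and with $\chi=\partial_i\eta$. Subtracting the $O(h^s)$ contribution of $f_*$ yields

$$\Delta(h)^2\le C\,\frac{H\rho}{h}\big(\delta\rho^{-d}+h^{2s}\big).$$

Choose $\rho=\rho_0\min\{1,(\delta/h^{2s})^{1/d}\}$. This is allowed: $h\le\ell\le1$ and $\ell^{2s+d}\le\delta$ imply $\rho\ge\rho_0\ell\ge h$.

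If $\delta\ge h^{2s}$, we obtain $\Delta(h)^2\le CH\delta/h$. Otherwise we obtain $\Delta(h)^2\le CH\delta^{1/d}h^{2\beta}$, where

$$\beta=s(1-1/d)-1/2\ge1/2.$$

The definition of $\ell$ gives $H\delta^{1/d}\ell^{2\beta}=\Lambda^2$. In both cases, then,

$$\Delta(h)\le C\min\{h,(H\delta/h)^{1/2}\}+C\Lambda(h/\ell)^\beta. \tag{EC.5}$$

**Step 4: Summation.** We have $|E_h(w^*)-E_h(\hat w)|\le\Delta(h)\min\{2,D/h\}$. The first terms in (EC.5) sum over the $h_j$ to at most $C(H\delta)^{1/3}$. By (EC.3),

$$R\le C(H\delta)^{1/3}+C\Lambda\sum_{j\ge0}2^{-j\beta}\min\{1,2^jD/\ell\}.$$

Hence $R\le C(H\delta)^{1/3}+C\Lambda$ always. If $\beta>1$, the sum is also at most $CD/\ell\le C\sqrt R/\ell$. Absorbing $R/2$ into the left side then gives $R\le C(H\delta)^{1/3}+C(\Lambda/\ell)^2$.

If $\beta\le1$, then $s=2$ or $(s,d)=(3,2)$, and the first bound suffices:

- For $s=2$, we have $\Lambda=\ell^2H^{d/(2(d-1))}\ge\ell^2$, so $\Lambda\le(\Lambda/\ell)^2$.
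- For $(s,d)=(3,2)$, we have $\Lambda=\delta^{3/8}H^{1/4}\le(H\delta)^{1/3}$.

Together with (a), this proves (b). The bounds on $D^2$ follow from (EC.3). □

### Proof of Lemma 2

Put $q=J^{1/(d-1)}$, $\lambda=q^{-d/2}$ and $\langle y\rangle=1+|y|$. Then $\lambda^2=1/(Jq)$, and $1/J\le\lambda$ because $d\ge2$.

Take the cells of Fact 1, and draw the $a_j$ independently, with $a_j$ uniform on the $j$-th cell. Let $a$ be uniform on the whole sphere. A coordinate of $a$ has density $\pi(t)$ proportional to $(1-t^2)^{(d-3)/2}$. It follows that

$$\mathbb P(|a\cdot y|\le t)\le Ct/|y|,\qquad\mathbb E(1+|a\cdot y|)^{-2}\le C/\langle y\rangle. \tag{EC.6}$$

**Step 1: Part (i) holds for every draw.** Only the last claim needs proof. Choose $t_1$ such that $|\psi|\le1/8$ outside $[-t_1,t_1]$. If $|a_j\cdot y|\le t_1$, then the whole $j$-th cell lies in the band $|a\cdot y|\le t_1+C|y|/q$. By (EC.6), this band has probability at most $1/8$ once $|y|\ge A$ and $J\ge J_0$. So there are at most $J/8$ such indices, and $|G(y)|\le1/8+1/8$.

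**Step 2: The mean.** We have

$$\Psi(y):=\mathbb EG(y)=\int_{-1}^1\psi(t|y|)\,\pi(t)\,dt.$$

Split the integral using a smooth cutoff supported in $(-1,1)$ and equal to one on $[-1/2,1/2]$. The inner part is $O(|y|^{-d})$ after $d$ integrations by parts, since $\psi$ is the $d$-th derivative of a bounded function. The outer part is $O(|y|^{-d})$ because $\psi$ decays rapidly. Since also $|\Psi|\le1$, we get $\int\Psi^2\le C$.

**Step 3: The variance.** Write $S=G-\Psi=\sum_j\xi_j$, where

$$\xi_j(y)=J^{-1}\big(\psi(a_j\cdot y)-\mathbb E\psi(a_j\cdot y)\big).$$

We claim that for every multi-index $\alpha$ with $|\alpha|\le s+d$,

$$\sum_j\mathbb E|\partial^\alpha\xi_j(y)|^2\le C\lambda^2\min\{1,q/\langle y\rangle\}. \tag{EC.7}$$

Let $\Gamma(a)=a^\alpha\psi^{(|\alpha|)}(a\cdot y)$. The left side equals $J^{-2}\sum_j\operatorname{Var}\Gamma(a_j)$. By (EC.6), it is at most

$$J^{-1}\mathbb E\Gamma(a)^2\le C/(J\langle y\rangle)=C\lambda^2q/\langle y\rangle.$$

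This proves the claim for $|y|>q$.

If $|y|\le q$, the inner product with $y$ varies by at most $C$ along the chord between two points $a,a'$ of one cell. The mean value theorem gives

$$|\Gamma(a)-\Gamma(a')|\le C\langle y\rangle q^{-1}(1+|a\cdot y|)^{-1}.$$

A variance is half the mean squared difference of two independent copies. By (EC.6), the left side of (EC.7) is therefore at most $C\langle y\rangle/(Jq^2)\le C\lambda^2$. This proves the claim. Integrating it with $\alpha=0$ gives

$$\mathbb E\int_{|y|\le T}S^2\le CT^{d-1}/J. \tag{EC.8}$$

**Step 4: Large fluctuations.** For $k\in\mathbb Z^d$, let $Q_k=k+(-1,1)^d$ and $v_k=\min\{1,q/\langle k\rangle\}$. Let $\|\cdot\|_k$ be the Hilbert norm of the Sobolev space $W^{s+d,2}(Q_k)$. By Sobolev embedding, $C\|S\|_k$ bounds all derivatives of $S$ of order at most $s$ on $Q_k$.

We have $\|\xi_j\|_k\le C/J\le C\lambda$. Together with (EC.7), this lets us fix $b=C\lambda$ such that, for all $j$ and $k$,

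$$\|\xi_j\|_k\le b,\qquad\sum_j\mathbb E\|\xi_j\|_k^2\le b^2v_k/e.$$

For $t\ge d+1$, Fact 2 gives

$$\mathbb P(\|S\|_k\ge tb)\le2(v_k/t)^t\le2v_k^{d+1}t^{-t}.$$

Call $k$ *bad* if $\|S\|_k>(d+1)b$, and *good* otherwise. Integrating the tail bound gives

$$\mathbb E\sum_{k\text{ bad}}\|S\|_k^2\le Cb^2\sum_kv_k^{d+1}\le C\lambda^2q^d=C. \tag{EC.9}$$

**Step 5: Conclusion.** By Markov's inequality, some draw satisfies the bounds in (EC.8) and (EC.9) without expectations, with the constants tripled. Fix this draw. Part (ii) follows from Step 2.

Take a nonnegative $\theta\in C_c^\infty(Q_0)$ whose integer translates $\theta_k$ sum to one, and set

$$U=\sum_{k\text{ good}}\theta_kS.$$

Each point lies in at most $2^d$ cubes. Hence the derivatives of $U$ of order at most $s$ are bounded by $C\lambda$. Finally, $G-U=\Psi+\sum_{k\text{ bad}}\theta_kS$, so

$$\int(G-U)^2\le2\int\Psi^2+2\sum_{k\text{ bad}}\|S\|_k^2\le C.\qquad\square$$

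### Proof of Proposition 2

Let $J=\lfloor(H-2d)/(d+3)\rfloor$ and $\lambda=J^{-d/(2(d-1))}$. For $H_0$ large, we have $J\ge J_0$ and $J\ge H/(2d+6)$.

We give two constructions. Each specifies $h\in(0,1]$ and $\varepsilon\le\kappa h$, where $\kappa\le1/4$ is a small constant. The constants $C$ below do not depend on $\kappa$.

In both, take $G$ and $U$ from Lemma 2 with $T=(\sqrt d+A+1)/h$. Take $v$ and $\tau$ from Lemma EC.1, and put

$$y(w)=\frac{w-(0,v)}{h},\qquad F(w)=\frac{|z|^2}{2}-\varepsilon G(y(w)). \tag{EC.10}$$

On $\Omega$ we have $|y(w)|\le T$ and $|\nabla F|\le\sqrt d+C\kappa$. Since $2\sqrt\varepsilon\le1$, the global minimizers of $F(0,\cdot)$ lie in $\mathscr Z$. Therefore

$$\min_{|z|\le\tau}F(0,z)>\min_{z\in\mathscr Z}F(0,z). \tag{EC.11}$$

**First construction.** Take

$$h=\min\{\delta^{1/(d+2)},(H\delta)^{1/3}\},\qquad\varepsilon=\kappa h,\qquad f_*=|z|^2/2.$$

Then $z^*=0$. Lemma 2(ii) gives

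$$\int(F-f_*)^2d\mu\le C\kappa^2(h^{d+2}+h^3/H)\le C\kappa^2\delta.$$

By (EC.1), $\tau^2\ge ch$.

**Second construction.** Take

$$h=\max\{\ell,\delta^{1/(d+2)}\},\qquad\varepsilon=\kappa(\delta/h^d)^{1/2},\qquad f_*(w)=|z|^2/2-\varepsilon U(y(w)).$$

Since $h^{d+2}\ge\delta$, we have $\varepsilon\le\kappa h$. Lemma 2(iii) gives

$$\int(F-f_*)^2d\mu\le C\varepsilon^2h^d=C\kappa^2\delta.$$

Next, $\lambda^2\delta\le C\ell^{2s+d}\le Ch^{2s+d}$, so $\lambda\varepsilon\le C\kappa h^s$. The derivatives of $\varepsilon U(y(w))$ of order $i\le s$ are therefore bounded by $C\lambda\varepsilon h^{-i}\le C\kappa$. For small $\kappa$, the objective has the standard Lipschitz and smoothness constants and is $1/2$-strongly convex in $z$.

Let $z^*$ minimize $f_*(0,\cdot)$ over $\mathbb R^{d_Z}$. The first-order condition gives $|z^*|\le C\lambda\varepsilon/h$. Comparison with $z=0$ gives $|z^*|^2\le C\lambda\varepsilon$. Hence

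$$|z^*|\le C\sqrt\lambda\,\tau\le\tau/2$$

once $H_0$ is large. Since $\tau\le1/4$, Assumptions 3 and 4 hold with $r=1/2$ and $c_2=1/4$.

By (EC.1), $\tau^2\ge c\min\{(\delta/h^d)^{1/2},\delta/h^{d+2}\}$. This minimum equals $\min\{\Lambda,(\Lambda/\ell)^2\}$ if $h=\ell$, and $\delta^{1/(d+2)}$ otherwise.

**Realization by a network.** Fix $\kappa$ small enough that, in both constructions, $|\nabla F|\le\sqrt d+1/2$ and $\int(F-f_*)^2d\mu\le\delta/2$. By (3), one of the constructions has $\tau^2\ge c\,\omega(\delta,H)$. We use that one.

Choose $b_0$ with $\sigma'(b_0)\sigma''(b_0)\ne0$. As $t\to0$,

$$\frac{\sigma(b_0+tu)+\sigma(b_0-tu)-2\sigma(b_0)}{t^2\sigma''(b_0)}\to u^2,\qquad\frac{\sigma(b_0+tu)-\sigma(b_0)}{t\,\sigma'(b_0)}\to u \tag{EC.12}$$

in $C^1$ on bounded sets. In the same sense, $\psi$ is a limit of difference quotients of $\sigma$ that use $d+3$ nodes. Thus $F$ is a $C^1(\Omega)$ limit of networks with one hidden layer and $2d_Z+(d+3)J\le H$ nodes.

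A sufficiently close network $\hat f$ satisfies Assumptions 1 and 2, and it inherits the strict inequality (EC.11). Every minimizer then has $|\hat z|>\tau$, so $|\hat z-z^*|\ge\tau/2$. Assumption 4 completes the proof. □

### Proof of Proposition 3

Let $t_2$ maximize $|\sigma''|$, and put $G(y)=\sigma''(t_2+|y|^2)/\sigma''(t_2)$. This is a Schwartz function that meets the conditions of Lemma EC.1 for some $A$.

Define $F$ by (EC.10) with $h=\delta^{1/(d+2)}$ and $\varepsilon=\kappa h$, and let $f_*=|z|^2/2$. As before, $|\nabla F|\le\sqrt d+C\kappa$, the mean squared error is at most $C\kappa^2\delta$, and (EC.11) holds with $\tau^2\ge ch$.

It remains to approximate $F$ in $C^1(\Omega)$. By (EC.12), a first layer of $2d$ nodes provides all $w_i$ and $w_i^2$ in the limit. It therefore provides $|z|^2/2$ and $|y(w)|^2$. The second layer uses one node to pass on $|z|^2/2$ and three nodes for the difference quotient approximating $\sigma''$. This needs $4\le2d$ nodes. Each later layer uses one node to pass on the result.

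Convergence in $C^1$ on bounded sets is preserved by composition. For small $\kappa$, a sufficiently close network thus gives a standard instance with $R\ge\tau^2/2$. □

### Proof of Corollary 1

(a) If $s\ge d$, the exponent of $\delta$ in $\Lambda$ is at least $1/3$. The exponent of $H$ is at most $d/(6(d-1))\le1/3$. Hence $\Lambda\le(H\delta)^{1/3}$.

(b) We have $(H\delta)^{1/3}\ge\delta^{1/(d+2)}$ exactly when $H\ge\delta^{-(d-1)/(d+2)}$. We have $\Lambda\ge\delta^{1/(d+2)}$ exactly when $\ell\le\delta^{1/(d+2)}$, and in that case $(\Lambda/\ell)^2\ge1$. The condition on $\ell$ is equivalent to $H\ge\delta^{-(2s-2)(d-1)/(d(d+2))}$.

(c) For fixed $H$, the quantities $\Lambda$ and $(\Lambda/\ell)^2$ have orders $\delta^{s/(2s+d)}$ and $\delta^{(2s-2)/(2s+d)}$. The second exponent is at least the first. Both it and $1/3$ exceed $1/(d+2)$. The first claim now follows from Propositions 1 and 2.

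For the second claim, let $h=\delta^{1/(2s+d)}$. Choose $\chi\in C_c^\infty(\mathbb R^d)$ with $\chi(x,z)=z_1$ on the unit ball, and put

$$f_\pm(w)=|z|^2/2\mp\kappa h^s\chi(w/h).$$

For small $\kappa$, both functions are $1/2$-strongly convex in $z$. At $x_0=0$, their minimizers are $(\pm\kappa h^{s-1},0,\dots,0)$. Each is within mean squared distance $C\kappa^2\delta$ of $|z|^2/2$. A single network close to $|z|^2/2$ therefore forms a standard instance with either objective.

A rule must return the same decision in both instances. That decision is at distance at least $\kappa h^{s-1}$ from one of the two minimizers, so its regret in that instance is at least $\kappa^2h^{2s-2}/4$. Finally, $(2s-2)/(2s+d)\le1/3$ exactly when $s\le(d+6)/4$. □
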